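# Comparing nested hidden Markov models: an iterated logarithm bound and consistency of the BIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency proofs for nested models usually rest on Wilks's theorem, and those for state-space models on uniform forgetting of the filter. Both fail for a hidden Markov model with superfluous states. We bound the likelihood that such a model can gain by overfitting. The observations come from a stationary hidden Markov model with a finite irreducible latent chain. The emissions either take values in a finite alphabet or belong to a compact exponential family. For any fixed number of fitted states, with no restriction on the transition matrix, we prove that the maximized log-likelihood ratio of $T$ observations is $O(\log\log T)$ almost surely. This order cannot be improved. It follows that the BIC is strongly consistent for the number of states when an upper bound on that number is given. Suitable penalties of order $\log\log T$ are strongly consistent without such a bound. No identifiability or aperiodicity assumption is needed.

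*Keywords:* BIC, hidden Markov model, law of the iterated logarithm, model selection, filter forgetting

## 1 Introduction

### 1.1 Comparison of nested state-space models

Shao, Jacob, Ding and Tarokh (2019) look for a way of comparing state-space models that is consistent and does not depend on the vagueness of the priors. They prove that the Hyvärinen score is consistent for non-nested models, using a forgetting property that they derive from a uniform lower bound on the transition density (Condition C4 of their supplement). For nested i.i.d. models they argue heuristically, by analogy with Wilks's theorem and the BIC (Sections S7.4 and S7.5). Their stochastic volatility example falls outside both arguments: it has a superfluous latent factor, whose time scale is not identified (Section S4.2).

This difficulty is already present for finitely many states, and for the likelihood itself. A superfluous state may be visited rarely, persist for a long time, or follow a nearly deterministic cycle. Gassiat and Keribin (2000) showed that the likelihood ratio of two states against one diverges. To penalize it correctly, one needs to know how fast.

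Universal coding bounds the log-likelihood ratio by a multiple of $\log T$ that is too large for the BIC. Strongly consistent order estimators built on this bound therefore use heavier penalties or modified criteria (Finesso, 1990; Kieffer, 1993; Liu and Narayan, 1994; Gassiat and Boucheron, 2003; Chambaz, Garivier and Gassiat, 2009). For instance, the penalty of Gassiat and Boucheron is of order $k^3\log T$ for $k$ states. To our knowledge, consistency of the ordinary BIC over unrestricted hidden Markov models has remained open, even with a known bound on the order (see Chapter 15 of Cappé, Moulines and Rydén, 2005).

More is known in neighboring settings. The BIC is consistent for the order of an observed Markov chain (Csiszár and Shields, 2000). Penalties of order $\log\log T$ suffice for autoregressions, Markov chains and i.i.d. location mixtures (Hannan and Quinn, 1979; van Handel, 2011; Gassiat and van Handel, 2013). The last of these papers is the closest to ours, since it also reduces the problem to a local entropy bound in a non-identifiable model. For hidden Markov models, Yonekura, Beskos and Singh (2021) and the preprint arXiv:2612.43516 study the BIC through regular expansions of the likelihood. Gassiat and Rousseau (2014) and Chen, Fuh and Kao (2025) study procedures that integrate against a prior.

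We show that the log-likelihood ratio is $O(\log\log T)$, for stationary irreducible data-generating chains and the emission families of Assumption A1 below. The reason is that, among the parameters that fit the data, only a power of $\log T$ have appreciably different likelihoods. To prove this we replace forgetting by *partial* forgetting. As an interval grows, the numerical rank of the associated product of matrices drops at most $k-1$ times. Between two drops, positivity forces the product to behave like a few weakly coupled scalar products. The log-likelihood can then be approximated piecewise by polynomials of low degree.

Section 2 states the results. Section 3 derives them from two propositions. Section 4 reduces these to five lemmas, which are proved in Section 5. Section 6 discusses limitations.

### 1.2 Terminology and notation

A model with $k$ states has a parameter $\theta=(\nu,Q,g_1,\dots,g_k)\in\mathbb T_k$. The latent chain starts from $X_0\sim\nu$ and has transition matrix $Q$. Given the chain, the observations are independent and $Y_t$ has density $g_{X_t}$. All probability vectors $\nu$ and all stochastic matrices $Q$ are allowed, and each $g_j$ ranges over a family $\mathcal G$.

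For a sequence $y$ and an interval $I$ of integers, define
$$M_t(\theta)_{ij}=Q_{ij}\,g_j(y_t),\qquad Z_I(\theta)=\prod_{t\in I}M_t(\theta),$$
with the product taken in increasing order of $t$. The likelihood is $p_\theta(y_{1:T})=\nu Z_{[1,T]}(\theta)\mathbf 1$. We write $p_{\theta,i}$ when $\nu$ is replaced by the point mass at $i$. The law, expectation and densities of the data are $\mathbb P_\star$, $\mathbb E_\star$ and $p_\star$.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. The matrix of $r\times r$ minors of $M$ is $\wedge^rM$. It satisfies $\wedge^r(MM')=(\wedge^rM)(\wedge^rM')$ and $\|\wedge^rM\|=\sigma_1\cdots\sigma_r$, and it is zero if $r$ exceeds a dimension of $M$. The *oscillation* of a function is its supremum minus its infimum.

## 2 Consistency for nested hidden Markov models

**Assumption A1.** *One of the following holds:*

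*(a) $\mathcal G$ consists of all probability mass functions on a finite set $\mathbb Y$.*

*(b) $\mathcal G$ is an exponential family $\{y\mapsto\exp(\phi^\top S(y)-\psi(\phi)):\phi\in\Phi\}$, where $\Phi$ is a compact subset of the interior of the natural parameter space.*

Let $d_g$ be $|\mathbb Y|-1$ in case (a), and the dimension of $\phi$ in case (b). Case (b) includes Normal emissions with unknown means and covariances, and Poisson emissions, with parameters in compact sets.

**Assumption A2.** *The observations come from a stationary hidden Markov model with finitely many states, an irreducible transition matrix, and emissions in $\mathcal G$.*

Define the maximized log-likelihood ratio
$$R_T(k)=\sup_{\theta\in\mathbb T_k}\log\frac{p_\theta(Y_{1:T})}{p_\star(Y_{1:T})}.$$

**Theorem 1.** *Assume A1 and A2. For every $k$ there is a finite constant $C_k$, depending only on $k$ and $d_g$, such that*
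$$\limsup_{T\to+\infty}\frac{R_T(k)}{\log\log T}\le C_k\qquad\mathbb P_\star\text{-a.s.}$$

The *order* $k_\star$ is the smallest $k$ such that some element of $\mathbb T_k$ generates $\mathbb P_\star$. Given a penalty, let $\hat k_T$ be the smallest maximizer of
$$\sup_{\theta\in\mathbb T_k}\log p_\theta(Y_{1:T})-\mathrm{pen}(T,k).$$

**Theorem 2.** *Assume A1 and A2.*

*(a) Maximize over $k\le K$, for a fixed $K\ge k_\star$. Suppose that, for each $k$, $\mathrm{pen}(T,k)=o(T)$ and*
$$\frac{\mathrm{pen}(T,k+1)-\mathrm{pen}(T,k)}{\log\log T}\to+\infty.$$
*Then $\hat k_T=k_\star$ for all large $T$, $\mathbb P_\star$-a.s. This applies to the BIC, for which $\mathrm{pen}(T,k)=\frac12\{k(k-1)+kd_g\}\log T$.*

*(b) There are constants $c_1<c_2<\cdots$, depending only on $\mathcal G$, such that the same conclusion holds with $\mathrm{pen}(T,k)=c_k\log\log T$ and maximization over all $k\ge1$.*

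The order $\log\log T$ is sharp in both theorems, for a classical reason. Let the $Y_t$ be independent fair signs, and set $U_T=\sum_{t\le T} Y_t$ and $V_T=\sum_{2\le t\le T} Y_{t-1}Y_t$. Then $R_T(1)=(1+o(1))U_T^2/(2T)$. Fitting a symmetric two-state chain observed without noise gives $R_T(2)\ge(1+o(1))V_T^2/(2T)$.

The martingale law of the iterated logarithm (Stout, 1970) applies to each linear combination of $U_T$ and $V_T$. It shows that both $V_T^2$ and $U_T^2+V_T^2$, divided by $2T\log\log T$, have limit superior 1. Hence $\limsup\{R_T(2)-R_T(1)\}/\log\log T\ge1$. A penalty increment $c\log\log T$ with $c<1$ therefore overfits infinitely often.

Theorem 1 also limits the effect of the prior in a Bayesian comparison. Almost surely for large $T$, no prior on $\mathbb T_k$ gives a marginal likelihood above $(\log T)^{C_k+1}p_\star(Y_{1:T})$, even if it is chosen after seeing the data.

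## 3 Proofs of Theorems 1 and 2

Throughout, $n$ is a large power of two, intervals lie in $[1,n]$, and
$$L=\log n,\qquad\Lambda=L^{11}.$$
The threshold for "large" depends only on $k$, on $\mathcal G$, and on bounds for the number of states and the smallest positive transition probability in A2.

### 3.1 Reduction to an entropy bound

We first discretize the parameter. Mix each row of $Q$ with the uniform distribution, giving the latter weight $n^{-2}$. In case (a), do the same to each $g_j$. Discard $\nu$. As coordinates, use the numbers $\log Q_{ij}$ together with the numbers $\log g_j(y)$ in case (a), or the vectors $(\phi_j,\psi(\phi_j))$ in case (b). This gives a subset of $\mathbb R^d$, with $d=k^2+k(d_g+1)$, whose coordinates are $O(L)$. Let $\mathbb G_n$ be an $n^{-2}$-net of this subset, contained in it, with $|\mathbb G_n|\le e^{L^2}$.

In case (b), restrict attention to sequences with $\max_{t\le n}\|S(y_t)\|\le L^2$. Since $S(Y_t)$ has exponential tails, the other sequences have probability $O(ne^{-cL^2})$. In both cases, every $\theta\in\mathbb T_k$ then has some $\theta'\in\mathbb G_n$ with $M_t(\theta)\le e^{1/n}M_t(\theta')$ entrywise. Thus, for $T\le n$,
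$$\sup_{\theta\in\mathbb T_k}p_\theta(y_{1:T})\le e\max_{\theta\in\mathbb G_n}\max_i\,p_{\theta,i}(y_{1:T}).\tag{1}$$

We measure partial forgetting by
$$\rho_r(I,\theta)=\log\frac{\|\wedge^rZ_I(\theta)\|}{\|Z_I(\theta)\|^r}\in[-\infty,0].$$
Call $I$ *$r$-flat* for $\theta$ if $\rho_r(I,\theta)\le-L^4$. For $r=2$ this is a form of filter forgetting; the use of $\wedge^2$ for that purpose appears in Atar and Zeitouni (1997).

The following conditions concern a finite set $A\subset\mathbb R^d$ of parameters and a set $\mathcal Y$ of sequences. Each is required for every $y\in\mathcal Y$.

**Condition C1.** *Each $\log M_t(\theta)_{ij}$ is a linear function of $\theta$, with absolute value at most $L^3$ on $A$.*

**Condition C2.** *For every interval $I$, all $\theta,\theta'\in A$ and all indices, $Z_I(\theta)_{ij}\le e^{\Lambda}Z_I(\theta')_{i'j'}$.*

**Condition C3.** *There are integers $b_2,\dots,b_k\in[1,n]$, not depending on $y$ or $\theta$, such that for every $\theta\in A$ and $2\le r\le k$:*

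*(a) an interval of length at most $b_r$ contains at most $L^3$ disjoint $r$-flat intervals;*

*(b) an interval of length at least $L^3b_r$ contains an $r$-flat interval.*

**Proposition 1.** *Assume A1 and A2. There are a set $\mathcal Y_n$ with probability at least $1-1/n$, on which (1) holds, and at most $(2L)^k$ non-random subsets of $\mathbb G_n$, each of which satisfies C1 to C3 with $\mathcal Y_n$. If $\theta\in\mathbb G_n$ lies in none of these subsets, then*
$$\max_ip_{\theta,i}(y_{1:T})\le p_\star(y_{1:T})\qquad\text{for all }y\in\mathcal Y_n\text{ and }n/2<T\le n.$$

**Proposition 2.** *Assume C1 to C3. Then $A$ has a partition into at most $L^C$ cells, with $C=C(k,d)$, such that every function $\theta\mapsto\log Z_I(\theta)_{ij}$ has oscillation at most 1 on each cell. The same partition works for all $y\in\mathcal Y$, all $I$ and all $(i,j)$.*

### 3.2 Proof of Theorem 1

Apply Proposition 2 to each subset from Proposition 1, and choose one parameter in each cell. This yields a non-random set $\mathcal N$ with $|\mathcal N|\le L^{C}$, for a new constant $C=C(k,d)$. By (1), on $\mathcal Y_n$ and for $n/2<T\le n$,
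$$e^{R_T(k)}\le e^2\max\Big\{1,\ \max_{\theta\in\mathcal N,\,i}\frac{p_{\theta,i}(Y_{1:T})}{p_\star(Y_{1:T})}\Big\}.$$
Each ratio is a nonnegative supermartingale starting from 1, so it ever exceeds $L^{C+3}$ with probability at most $L^{-C-3}$. With $C_k=C+4$, we get
$$\mathbb P_\star\Big(\max_{n/2<T\le n}R_T(k)>C_k\log L\Big)\le\frac1n+\frac k{L^3}\le\frac1{L^2}.\tag{2}$$
The right-hand side is summable over powers of two, and the Borel–Cantelli lemma concludes the proof. □

### 3.3 Proof of Theorem 2

We first check the familiar fact that underfitting costs a linear amount of log-likelihood:
$$\limsup_{T\to+\infty}R_T(k)/T<0\quad\mathbb P_\star\text{-a.s., for }k<k_\star.\tag{3}$$

Fix a transition matrix and emissions with $k$ states. As the initial law ranges over the invariant distributions, the laws of the observations form a convex set that is compact in total variation and excludes $\mathbb P_\star$. By compactness, this remains true of the marginals of some fixed length. Hence some bounded function of finitely many observations has positive mean under $\mathbb P_\star$ and negative mean under all these laws.

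Cesàro averages of the laws of a finite chain converge to invariant distributions. Averaging the function over enough shifts therefore gives a bounded $F(y_{1:H})$ with $\mathbb E_\star F>0$, whose mean under the fitted model is negative from every initial state. By continuity, it is uniformly negative on a neighborhood of the parameter.

Split $\Sigma_T=\sum_{t=0}^{T-H}F(Y_{t+1:t+H})$ into $H$ sums over disjoint blocks. By Azuma's inequality, $\{\Sigma_T\ge0\}$ has probability $O(e^{-cT})$ under $p_{\theta,i}$, uniformly on the neighborhood. A change of measure gives
$$\mathbb P_\star\big(\Sigma_T\ge0,\ p_{\theta,i}(Y_{1:T})\ge e^{-cT/2}p_\star(Y_{1:T})\big)=O(e^{-cT/2}).$$
By ergodicity, $\Sigma_T\ge0$ eventually, $\mathbb P_\star$-a.s. Finitely many such neighborhoods cover the compact parameter space. A union bound over $\mathbb G_n$, with $n/2<T\le n$, combined with (1) and the Borel–Cantelli lemma, proves (3).

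Since $R_T(k_\star)\ge0$, part (a) follows from (3) and Theorem 1.

For part (b), let $\mathcal P_k$ be the class of laws in A2 with at most $k$ states and all positive transition probabilities at least $1/k$. Choose a power of two $n_k$ such that (2) holds on $\mathcal P_k$ for all $n\ge n_k$, and such that $L^{-2}$ sums to at most $2^{-k}$ over these $n$. For $T\le n_k$, apply Markov's inequality to
$$\mathbb E_\star e^{R_T(k)}\le\Big(\int\sup_{g\in\mathcal G}g\Big)^{T},$$
where the integral is finite by A1. We obtain constants $C'_k\ge C_k$, depending only on $k$ and $\mathcal G$, such that on $\mathcal P_k$,
$$\mathbb P_\star\big(R_T(k)>C'_k\log\log T\text{ for some }T\ge16\big)\le2^{1-k}.$$

The true law belongs to $\mathcal P_k$ for all large $k$. Almost surely, then, $R_T(k)\le C'_k\log\log T$ for all $T\ge16$ and all but finitely many $k$. Theorem 1 handles the remaining $k$. With $c_k=\sum_{j\le k}(C'_j+1)$, every $k>k_\star$ is rejected simultaneously for large $T$, and (3) rejects every $k<k_\star$. □

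## 4 Intermediary results

Under C1, changing one index of $Z_I(\theta)$ changes the entry by a factor at most $e^{2L^3}$. Any two entries thus have ratio at most $e^{4L^3}$. For adjacent intervals, this gives
$$e^{-8L^3}\|Z_I\|\,\|Z_J\|\le\|Z_{I\cup J}\|\le\|Z_I\|\,\|Z_J\|.\tag{4}$$
Consequently $\rho_r(I\cup J)\le\rho_r(I)+\rho_r(J)+8rL^3$. If $I$ contains $q$ disjoint $r$-flat intervals, then
$$\rho_r(I,\theta)\le-qL^4+16qrL^3\le-q.\tag{5}$$

### 4.1 Proposition 1: time scales of typical data

Any property of finite strings of observations has a non-random time scale, up to logarithmic factors.

**Lemma 1.** *Assume A2. Fix a measurable set of finite strings, and call $I$ marked if $Y_I$ belongs to it. There is a non-random $b\in\{1,2,4,\dots,n\}$ such that, with probability at least $1-e^{-cL^3}$:*

*(a) every interval of length at most $b$ contains at most $L^3$ disjoint marked intervals;*

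*(b) every interval of length at least $L^3b$ contains a marked interval.*

*Neither $c>0$ nor the threshold on $n$ depends on the set of strings.*

We now prove Proposition 1. Condition C1 holds on $\mathbb G_n$ by construction. Define
$$\ell_I(\theta)=\log\|Z_I(\theta)\|-\log p_\star(Y_I).$$
Bounding the norm by the sum of the entries gives $\mathbb E_\star e^{\ell_I(\theta)}\le k$. For adjacent $I$ and $J$, the ratio $p_\star(Y_I)p_\star(Y_J)/p_\star(Y_{I\cup J})$ has mean at most 1. It is also bounded below by the smallest stationary probability $\pi_{\min}$ of the true chain. By Markov's inequality and (4), we may require that, for all $\theta\in\mathbb G_n$ and all intervals,
$$\ell_I(\theta)\le L^3,\qquad|\ell_{I\cup J}(\theta)-\ell_I(\theta)-\ell_J(\theta)|\le9L^3.\tag{6}$$

For each $\theta\in\mathbb G_n$, apply Lemma 1 to $r$-flatness for $2\le r\le k$, obtaining scales $b_r(\theta)$. Apply it also to the property $\ell_I(\theta)\le-L^4$, obtaining a scale $b_0(\theta)$. Call the intervals with this last property *poor*.

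Let $\mathcal Y_n$ be the set on which all these conclusions hold, together with (6) and the restriction on $S(y_t)$. Since $|\mathbb G_n|\le e^{L^2}$, it has probability at least $1-1/n$.

Suppose first that $L^3b_0(\theta)\le n/2$. Then $[1,n/2]$ contains a poor interval. By (6), $\ell_{[1,T]}(\theta)\le-L^4+20L^3$ for every $T\in(n/2,n]$. Such a parameter satisfies the last assertion of Proposition 1.

For any other $\theta$, the interval $[1,n]$ is a union of fewer than $2L^3$ intervals of length $b_0(\theta)$. It therefore contains at most $3L^6$ disjoint poor intervals. Split an arbitrary $I$ by repeatedly removing its shortest poor prefix. A single observation has $\ell\ge-2L^3$, so (6) shows that each piece has $\ell\ge-2L^4$. Using (6) again,
$$-7L^{10}\le\ell_I(\theta)\le L^3.$$
This proves C2 for all these parameters together. Grouping them by the value of $(b_2(\theta),\dots,b_k(\theta))$ gives at most $(2L)^k$ subsets, each satisfying C3. □

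### 4.2 Polynomial approximation

From now on the argument is deterministic. A quantity is *polylogarithmic* if it is at most $L^C$ for large $n$, where $C$ and the threshold depend only on $k$, $d$ and any accuracy exponent already fixed. Constants in $O(\cdot)$ depend only on $k$ and $d$.

The next lemma turns low degree into small entropy. It needs no information on the shape of $A$, which is why identifiability plays no role. Related bounds appear in tame geometry (Yomdin and Comte, 2004) and for polynomial meshes (Bloom, Bos, Calvi and Levenberg, 2012). Our proof combines Fekete points with a standard rank argument (see Alon, 2009).

**Lemma 2.** *Let $A\subset\mathbb R^d$ be finite, and let $D,\omega\ge1$. There is a partition of $A$ into at most $(2D\omega)^{C(d)}$ cells with the following property. Every polynomial of degree at most $D$ and oscillation at most $\omega$ on $A$ has oscillation at most 1 on each cell.*

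Call a family $\mathcal F$ of functions on $A$ *tame* if, for every fixed $\alpha\ge1$, the set $A$ has a partition into polylogarithmically many cells, on each of which every $f\in\mathcal F$

- has polylogarithmic oscillation, and
- is within $e^{-L^\alpha}$ of a polynomial of polylogarithmic degree.

The partition and the bounds are common to the whole family. The polynomials may depend on $f$ and on the cell. Finite unions of tame families are tame, by taking common refinements.

**Lemma 3.** *Let $\mathcal F$ be tame.*

*(a) The cells can be chosen so that all oscillations are at most $L^{-\alpha}$.*

*(b) Let $q$ be polylogarithmic. The functions*
$$\log\sum_jc_j\exp(f_{j,1}+\dots+f_{j,q_j}),\qquad c_j>0,\quad q_j\le q,\quad f_{j,l}\in\mathcal F,$$
*with any finite number of terms and any constants $c_j$, form a tame family.*

*(c) A family of signed sums of at most $3n$ members of $\mathcal F$ is tame, provided that its oscillations on $A$ are uniformly polylogarithmic.*

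### 4.3 Proposition 2: partial forgetting

Let $\mathcal F(b)$ be the family of all functions $\theta\mapsto\log Z_I(\theta)_{ij}$ with $y\in\mathcal Y$ and $|I|\le b$. By Lemma 3(b), tameness passes from $\mathcal F(b)$ to $\mathcal F(qb)$ when $q$ is polylogarithmic. The difficulty is to cross the possibly much wider gap between consecutive scales in C3.

For this we use a quantitative form of the block structure of nonnegative projections (see Flor, 1969).

**Lemma 4.** *Let $\Gamma$ be a symmetric $k\times k$ matrix with nonnegative entries, and let $\Pi$ be an orthogonal projection of rank $r$. Suppose that $\|\Gamma-\Pi\|\le\varepsilon$, with $\varepsilon$ small enough in terms of $k$. Then there are nonnegative unit vectors $u_1,\dots,u_r$ with disjoint supports such that $\|\Pi-\sum_au_au_a^\top\|=O(\sqrt\varepsilon)$.*

We will use these supports to form time-dependent classes of states that latent paths seldom leave. They are finite-horizon relatives of the classes in the decomposition of non-homogeneous Markov chains (Blackwell, 1945; Sonin, 2008). They must be allowed to depend on the data, since an ergodic chain can have a filter that never forgets (Kaijser, 1975).

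Set $b_{k+1}=1$ and $b_1=n$. Then C3(b) holds trivially for $r=k+1$, and C3(a) holds trivially for $r=1$.

**Lemma 5.** *Assume C1 to C3, and let $1\le r\le k$. If $\mathcal F(b_{r+1})$ is tame, then so is $\mathcal F(b_r)$.*

By C1, $\mathcal F(1)$ is tame. Applying Lemma 5 for $r=k,\dots,1$ shows that $\mathcal F(n)$ is tame. Lemma 3(a) then proves Proposition 2. □

## 5 Proofs of intermediary results

### 5.1 Proof of Lemma 1

Let $q(b)$ be the stationary probability that $[1,b]$ contains a marked interval. Take the largest power of two $b\le n$ with $q(b)\le\pi_{\min}/2$. If there is none, take $b=1$, in which case (a) is trivial.

Otherwise, from any latent state, the next $b$ observations contain a marked interval with probability at most $1/2$. Select disjoint marked intervals greedily, by earliest right endpoint. This finds the largest possible number of them, and the right endpoints are stopping times. By the strong Markov property, a given interval of length at most $b$ contains $j$ disjoint marked intervals with probability at most $2^{-j}$.

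Statement (b) is vacuous if $b=n$. If $b<n$, then $q(2b)>\pi_{\min}/2$, and the same inequality holds from some initial state $x$. Let $k_0$ be the number of states of the true chain. By irreducibility, $x$ is reached within $k_0$ steps from any state with probability bounded below. Every block of length $2b+k_0$ thus contains a marked interval with probability bounded below, conditionally on the past. A given interval of length at least $L^3b$ contains none with probability $O(e^{-c'L^3})$.

A union bound over at most $n^2$ intervals proves both statements. □

### 5.2 Proof of Lemma 2

We may take $D$ to be an integer. The restrictions to $A$ of polynomials of degree at most $D$ form a space of dimension $v\le(D+1)^d$. Choose $\theta_1,\dots,\theta_v\in A$ to maximize the absolute value of the interpolation determinant. By Cramer's rule, the associated Lagrange polynomials $e=(e_1,\dots,e_v)$ satisfy $|e_j|\le1$ on $A$.

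Let $p$ be a polynomial as in the statement. After subtracting a constant, $|p|\le\omega$ on $A$. Since $p=\sum_jp(\theta_j)e_j$ on $A$,
$$|p(\theta)-p(\theta')|\le\omega\sqrt v\,\|e(\theta)-e(\theta')\|.$$
Put $\tau=1/(2\omega\sqrt v)$. Let $\xi_1,\dots,\xi_N$ be a maximal subset of $A$ whose images under $e$ are $\tau$-separated. Assigning each point to a $\xi_i$ with nearest image gives cells on which $p$ has oscillation at most 1.

It remains to bound $N$. Consider the polynomials
$$P_i(\theta)=\Big(1-\frac{\|e(\theta)-e(\xi_i)\|^2}{4v}\Big)^q,\qquad q=\lceil4v\tau^{-2}\log(2N)\rceil.$$
They satisfy $P_i(\xi_i)=1$, and $0\le P_i(\xi_j)\le1/(2N)$ for $j\ne i$. The matrix of these values is strictly diagonally dominant, so the $P_i$ are linearly independent. Counting dimensions,
$$N\le(2Dq+1)^d=O\big((Dv^2\omega^2\log(2N))^d\big).$$
Since $(\log(2N))^d=O(\sqrt N)$, we obtain $N=O((Dv^2\omega^2)^{2d})$. □

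### 5.3 Proof of Lemma 3

In each part, start from approximations with error $e^{-L^{\alpha+1}}$.

For (a), apply Lemma 2 in each cell to the approximating polynomials multiplied by $2L^\alpha$.

For (b), use (a) to make all oscillations at most $1/(4q)$, and fix $\theta_0$ in a cell. Up to an additive constant, the function equals
$$\log\sum_j\pi_je^{h_j(\theta)},\qquad h_j(\theta)=\sum_l\{f_{j,l}(\theta)-f_{j,l}(\theta_0)\},$$
where $(\pi_j)$ is a probability vector and $|h_j|\le1/4$. Its oscillation is at most $1/2$. Replace each $h_j$ by its polynomial approximation. Then replace the exponential, and the logarithm on $[1/2,3/2]$, by their Taylor polynomials of degree $\lceil L^{\alpha+1}\rceil$. The result has polylogarithmic degree, and its error is $O(q2^{-L^{\alpha+1}})\le e^{-L^\alpha}$.

For (c), add the polynomials. The degree does not increase, and the error is at most $3ne^{-L^{\alpha+1}}\le e^{-L^\alpha}$. □

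### 5.4 Proof of Lemma 4

Let $f$ be a unit vector in the range of $\Pi$, with positive and negative parts $f_+$ and $f_-$. Then
$$4f_+^\top\Gamma f_-=|f|^\top\Gamma|f|-f^\top\Gamma f\le2\varepsilon.\tag{7}$$
Let $x_i$ be the $i$-th column of $\Pi$, so that $\Pi_{ij}=x_i^\top x_j$ and $f_i=f^\top x_i$. Write $\hat x_i=x_i/\|x_i\|$ when $x_i\ne0$. Link $i$ and $j$ if $\|\hat x_i-\hat x_j\|<\tau=1/(2k^2)$, and leave indices with $x_i=0$ isolated.

Suppose that $i$ and $j$ lie in different connected components. If $x_i$ or $x_j$ is zero, then $\Gamma_{ij}\le\varepsilon$. Otherwise, take $f$ proportional to $\hat x_i-\hat x_j$. It satisfies $f_i\ge\tau\|x_i\|/2$ and $f_j\le-\tau\|x_j\|/2$, so (7) gives $\Gamma_{ij}\|x_i\|\|x_j\|=O(\varepsilon)$. As $\Gamma_{ij}\le\|x_i\|\|x_j\|+\varepsilon$, we get $\Gamma_{ij}=O(\sqrt\varepsilon)$.

Deleting these entries gives a block diagonal matrix $\Gamma'$ with $\|\Gamma'-\Pi\|=O(\sqrt\varepsilon)$. It has $r$ eigenvalues equal to $1+O(\sqrt\varepsilon)$, and the others are $O(\sqrt\varepsilon)$.

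Within a component, the directions $\hat x_i$ lie within $k\tau$ of each other. The corresponding block of $\Pi$ therefore has second eigenvalue at most $k(k\tau)^2\le1/4$. Hence the $r$ large eigenvalues of $\Gamma'$ are the top eigenvalues of $r$ distinct blocks. The Perron–Frobenius theorem provides nonnegative unit eigenvectors for them, and these have the required properties. □

### 5.5 Proof of Lemma 5

Fix an accuracy exponent $\alpha$, and put
$$m=\lceil L^{\alpha+1}+\Lambda^3\rceil,\qquad\delta=m^{-2},\qquad\beta=\lceil\Lambda^2\rceil\lceil L^3\rceil b_{r+1}.$$
The family $\mathcal F(\beta)$ is tame by Lemma 3(b). By Lemma 3(a), we may work on one of polylogarithmically many cells, on which its members have oscillation at most $\delta$. Fix $\theta_0$ in that cell. We will show that, on the cell, every member of $\mathcal F(b_r)$ is within $e^{-m/2}$ of a member of one tame family. Since $\alpha$ is arbitrary, this proves the lemma.

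Fix $y\in\mathcal Y$ and an interval $I$ with $|I|\le b_r$. A final piece shorter than $\beta$ can be restored by Lemma 3(b), so suppose that $I$ consists of $N$ blocks of length $\beta$. Let $A_1(\theta),\dots,A_N(\theta)$ be their matrices. A *run* is a set of consecutive blocks. The normalizations and classes constructed below depend on $(\theta_0,y,I)$, but not on $\theta$.

**Step 1: normalization.** Define
$$f_s=\mathbf 1^\top A_1(\theta_0)\cdots A_s(\theta_0),\qquad h_s=A_{s+1}(\theta_0)\cdots A_N(\theta_0)\mathbf 1.$$
Let $D_s$ be the diagonal matrix with entries $(f_s(i)/h_s(i))^{1/2}$, and set
$$G_s(\theta)=D_{s-1}A_s(\theta)D_s^{-1},\qquad P_s=G_s(\theta_0).$$
Write $G_J$ and $P_J$ for products over a run $J$.

Consider the law of a path drawn with probability proportional to $\prod_sA_s(\theta_0)_{x_{s-1}x_s}$, and let $\mu_s$ and $\mu_{s-1,s}$ be its marginals. Then
$$P_s(i,j)=\frac{\mu_{s-1,s}(i,j)}{\sqrt{\mu_{s-1}(i)\mu_s(j)}}.$$
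The Cauchy–Schwarz inequality gives $\|P_s\|\le1$. Also $P_s\sqrt{\mu_s}=\sqrt{\mu_{s-1}}$, so $\|P_J\|=1$ for every run.

By C2, each $D_s$ has condition number at most $e^\Lambda$. Using C2 again, for every $\theta$ in the cell, every run $J$ and every $q\le k+1$,
$$e^{-4\Lambda}\le G_J(\theta)_{ij}\le e^{4\Lambda},\qquad\log\|\wedge^qG_J(\theta)\|=\rho_q(J,\theta)+O(\Lambda).\tag{8}$$
By C3(b) and (5), each block has $\rho_{r+1}\le-\Lambda^2$. It follows that $\sigma_{r+1}(P_s)\le1/n$, with the convention $\sigma_{k+1}=0$.

By C3(a), for each $\theta$ there are at most $L^3$ points that meet all the $r$-flat subintervals of $I$: take the right endpoints in a greedy selection. Call the blocks containing these points the *cuts* of $\theta$. By (8),
$$\|\wedge^rG_J(\theta)\|\ge e^{-O(\Lambda)}\quad\text{if }J\text{ contains no cut of }\theta.\tag{9}$$

**Step 2: classes of states.** For $1\le s<N$, let
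$$\varepsilon_s=1/n+1-\sigma_r(P_sP_{s+1}).$$
We have $\|\wedge^r(P_sP_{s+1})\|\le\sigma_r(P_sP_{s+1})\le e^{1/n-\varepsilon_s}$. Apply submultiplicativity and (9) on each run between cuts of $\theta_0$, separately for even and odd $s$. At most $2L^3$ pairs meet a cut, so
$$\sum_s\varepsilon_s=O(L^3\Lambda).\tag{10}$$

Call block $s$ *regular* if $1<s<N$ and $\varepsilon_{s-1},\varepsilon_s\le\delta^2$. By (10), the number of other blocks is polylogarithmic. Until Step 6 we work within a maximal run of regular blocks, and write $\gamma_s=(\varepsilon_{s-1}+\varepsilon_s)^{1/2}\le2\delta$.

Let $s$ be a time at either end of a regular block. Let $\Pi_s$ project onto the top $r$ right singular vectors of $P_s$, and let $\Pi_s'$ project onto the top $r$ left singular vectors of $P_{s+1}$. Since
$$P_sP_{s+1}=P_s\Pi_s\Pi'_sP_{s+1}+O(1/n),$$
we have $\sigma_r(\Pi_s\Pi'_s)\ge1-O(\varepsilon_s)$. This is the cosine of the largest angle between the two ranges, so $\|\Pi_s-\Pi'_s\|=O(\sqrt{\varepsilon_s})$.

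Moreover, $\|P_s^\top P_s-\Pi_s\|\le2\varepsilon_s$. Lemma 4 gives a matrix $U_s$ whose columns $u_{s,1},\dots,u_{s,r}$ are nonnegative unit vectors with disjoint supports, such that $\|\Pi_s-U_sU_s^\top\|=O(\sqrt{\varepsilon_s})$. For a regular block, therefore,
$$P_s=U_{s-1}H_sU_s^\top+O(\gamma_s),\qquad H_s=U_{s-1}^\top P_sU_s.$$

The $r\times r$ matrix $H_s$ is nonnegative, and $H_s^\top H_s$ is within $O(\gamma_s)$ of the identity. Each column has an entry at least $1/(2\sqrt r)$. By near orthogonality of the columns, the other entries in the row of that entry are $O(\gamma_s)$. Hence $H_s$ is within $O(\gamma_s)$ of a permutation matrix. Relabeling successively along the run, we obtain
$$P_s=\sum_{a=1}^ru_{s-1,a}u_{s,a}^\top+O(\gamma_s).$$

Extend the supports of the $u_{s,a}$ to a partition of the states into $r$ classes. Write $G_s(\theta)=B_s+E_s$, where $B_s$ keeps the entries that preserve the class label and $E_s$ keeps those that change it. Let $B_{s,a}$ be the block of $B_s$ with label $a$. Since $G_s(\theta)=(1+O(\delta))P_s$ entrywise, we have on the whole cell
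$$B_{s,a}=u_{s-1,a}u_{s,a}^\top+O(\delta),\qquad\|E_s\|=O(\gamma_s).\tag{11}$$

For a run $J$, let $W_a(J)=\prod_{s\in J}B_{s,a}$. By (8), its entries are at most $e^{4\Lambda}$. Applying (8) to its first and last factors shows that any two of its entries have ratio at most $e^{16\Lambda}$.

**Step 3: every class keeps appreciable weight.** We claim that, for every $\theta$ in the cell, every $a$ and every regular run $J$,
$$\text{all entries of }W_a(J)\text{ are at least }e^{-\Lambda^2}.\tag{12}$$

The rows and columns of $\wedge^rG_s$ are indexed by sets of $r$ states. List first the sets with one state in each class, ordering their elements by label. Then (11) gives
$$\wedge^rG_s=\begin{pmatrix}V_s+O(\gamma_s^2)&O(\gamma_s)\\O(\gamma_s)&O(\delta)\end{pmatrix},\qquad V_s=\bigotimes_{a=1}^rB_{s,a}.\tag{13}$$
To see this, expand each minor over permutations. In the upper left block, a nontrivial permutation uses at least two entries of $E_s$. In the off-diagonal blocks, every permutation uses at least one. In the lower right block, two rows of the minor belong to the same class, and are thus proportional up to $O(\delta)$.

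We have $V_s=v_{s-1}v_s^\top+O(\delta)$, with unit vectors $v_s=\bigotimes_au_{s,a}$. Index $J$ by $1,\dots,t$ for the moment, and define
$$x_0=v_0^\top,\qquad\lambda_s=x_{s-1}V_sv_s,\qquad x_s=x_{s-1}V_s/\lambda_s.$$
By induction, $x_sv_s=1$, $x_s=v_s^\top+O(\delta)$ and $\lambda_s=1+O(\delta)$. Also
$$\prod_s\lambda_s=v_0^\top V_1\cdots V_tv_t\le\prod_a\|W_a(J)\|.$$

All consecutive products of the matrices $V_s/\lambda_s$ have norm $O(1)$. Indeed, write a row vector as $z=(zv_s)x_s+z'$, so that $z'v_s=0$. The first term keeps norm at most $2\|z\|$ at all later times. The second has norm at most $\|z\|/2$ after one multiplication. Iterating gives a geometric series.

Now propagate a unit row vector through the matrices $\wedge^rG_s/\lambda_s$. Let $p_s$ and $q_s$ be the norms of its two components in (13). Variation of constants gives, with $C=C(k)$,
$$q_s\le C\gamma_sp_{s-1}+\tfrac12q_{s-1},\qquad p_s\le C+C\sum_{j\le s}\big(\gamma_j^2p_{j-1}+\gamma_jq_{j-1}\big).$$
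Substitute the first inequality into the second. With $\bar p_s=\max_{j\le s}p_j$, we get
$$\bar p_s\le C'+C'\sum_{j\le s}\Big(\gamma_j\sum_{l\le j}2^{l-j}\gamma_l\Big)\bar p_{j-1}.$$
The coefficients in parentheses sum to at most $2\sum_j\gamma_j^2$. The discrete Grönwall inequality and (10) yield
$$\|\wedge^rG_J(\theta)\|\le e^{O(L^3\Lambda)}\prod_a\|W_a(J)\|.$$

Suppose that $J$ contains no cut of $\theta$. By (9) and the upper bound on the other factors, every $W_a(J)$ has norm at least $e^{-O(L^3\Lambda)}$. The same bound then holds for its entries, and by (8) it also holds for a single block. An arbitrary $J$ consists of at most $2L^3+1$ pieces of these two kinds. The entries of $W_a(J)$ are thus at least $e^{-O(L^6\Lambda)}$, which proves (12).

**Step 4: forgetting within a class.** Let $W=W_a(J)$ for a run of exactly $m$ blocks. By (11), $\|W\|\ge1-O(m\delta)\ge1/2$ and $\|\wedge^2W\|\le O(\delta)^m\le e^{-2m}$. Its entries are at least $e^{-16\Lambda}/(2k)$, so
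$$\frac{W_{ij}W_{i'j'}}{W_{ij'}W_{i'j}}=1+O(e^{-m}).\tag{14}$$
In other words, its rows are proportional up to this relative error.

Choose any state $z_s$ of class $a$ at each time $s$. Let $w(s,t)$ be the $(z_s,z_t)$ entry of $B_{s+1,a}\cdots B_{t,a}$. By (14) and positivity, for $j\ge s+m$,
$$\frac{w(s,j+1)}{w(s,j)}=\big(1+O(e^{-m})\big)\frac{w(j-m,j+1)}{w(j-m,j)}.$$
For $t\ge s+m$, telescoping gives
$$\log w(s,t)=\log w(s,s+m)+\sum_{j=s+m}^{t-1}\log\frac{w(j-m,j+1)}{w(j-m,j)}+O(ne^{-m}).\tag{15}$$

By Lemma 3(b), the log-entries of products of at most $m+1$ matrices $B_{s,a}$ form a tame family. The signed sums in (15) have oscillation at most $2\Lambda^2$, by (8) and (12). They are therefore tame by Lemma 3(c). Thus the log-entries of all the $W_a(J)$ are within $O(ne^{-m})$ of a tame family, simultaneously for all $y$ and $I$.

**Step 5: paths change class only a few times.** Let $J$ be the whole regular run. Give a path the weight $\prod_{s\in J}G_s(\theta)_{x_{s-1}x_s}$. We show that, for a fixed initial state, the paths with more than $m^2$ changes of label have total weight at most $2e^{-2m}$.

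Group the changes into *bursts*, putting successive changes in the same burst when they are at most $m$ steps apart.

First consider the paths having a burst with at least $m$ changes. There are at most $nm^{m-1}$ choices for the times of its first $m$ changes. By (11), each change contributes a matrix of norm $O(m^{-2})$, and each stretch between them contributes a product of norm at most 2. By (8), the parts before and after contribute $e^{O(\Lambda)}$. The total weight is at most
$$ne^{O(\Lambda)}\,O(1/m)^m\le e^{-2m}.$$

Next we count the bursts. Normalize the path weights, leaving the final state free. This defines a Markov chain $(\xi_s)$ whose transition kernels do not depend on its initial state. For a step $s$ preceded by at least $m$ steps of $J$, define
$$\kappa_a(s)=\max_{x\text{ in class }a}\mathbb P\big(\text{change at step }s\mid\xi_{s-m-1}=x,\ \text{no change at steps }s-m,\dots,s-1\big).$$
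Under this conditioning, the law of $\xi_{s-1}$ is proportional to row $x$ of a matrix as in (14), multiplied entrywise by a vector that does not depend on $x$. All the probabilities in the maximum are therefore at least $\kappa_a(s)/2$.

It follows that the chain started in class $a$ makes no change with probability at most $\exp(-\sum_s\kappa_a(s)/2)$. By (8) and (12), that probability is at least $e^{-2\Lambda^2}$. Hence
$$\sum_s\sum_a\kappa_a(s)\le4k\Lambda^2.$$

Every burst after the first is preceded by $m$ steps without a change. Given the path up to time $s-m-1$, such a burst starts at $s$ with probability at most $\sum_a\kappa_a(s)$. Successive starting times differ by more than $m$, so these bounds can be multiplied. The probability of more than $m$ bursts is then at most $(4k\Lambda^2)^m/m!$. The normalizing constant is at most $ke^{4\Lambda}$ and $m\ge\Lambda^3$, so the corresponding weight is at most $e^{-2m}$.

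All remaining paths have at most $m^2$ changes. By the lower bound in (8), keeping only those paths alters each entry of $G_J(\theta)$ by a factor $1+O(e^{-m})$.

**Step 6: conclusion.** Group the retained paths by the times of their changes and by the states on either side of each change. Each entry of the truncated product becomes a positive sum of products of at most $2m^2+1$ factors. Every factor is an entry of some $W_a(J')$ or of some $G_s$.

There are only polylogarithmically many maximal regular runs and other blocks. The entries of the truncated product over $I$ thus have the same form, with polylogarithmically many factors in each term. Undoing the normalization only multiplies these entries by constants independent of $\theta$.

Replace the log-entries of the $W_a(J')$ by their approximations from Step 4. By Lemma 3(b), the logarithms of the resulting sums form a tame family on the cell, as $y$, $I$ and $(i,j)$ vary. They differ from $\log Z_I(\theta)_{ij}$ by at most $ne^{-m}$ times a polylogarithmic factor, which is less than $e^{-m/2}$. □

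## 6 Discussion

Under A1 and A2, superfluous states can improve the log-likelihood by at most order $\log\log T$. This is the same almost sure order as in a regular model, even though the fitted chain may be reducible, periodic or arbitrarily slow to mix.

The finiteness of the latent space and the positivity of the matrices are both essential to the proof. In Step 2, they force the part of the filter that has not been forgotten to move approximately by permutations. A general state-space model can instead contain a rotation of unknown frequency. A search over that frequency can pick up the largest periodogram ordinate, which is of order $\log T$. One should therefore not expect Theorem 1 to hold for every finite-dimensional family of state-space models.

Several questions remain. The constants produced by the proof are too large to calibrate a practical penalty of order $\log\log T$. Theorem 2(a) needs an upper bound on the order, and we have not shown that the BIC itself is consistent without one. Unbounded emission parameters are not covered. Finally, our consistency results concern penalized likelihoods. Extending them to Bayes factors or to the Hyvärinen score would also require control of the prior mass of the parameters that fit the data.

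## References

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 3–15.

Atar, R. and Zeitouni, O. (1997). Lyapunov exponents for finite state nonlinear filtering. *SIAM Journal on Control and Optimization*, 35, 36–55.

*Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents.* Preprint, arXiv:2612.43516.

Blackwell, D. (1945). Finite non-homogeneous chains. *Annals of Mathematics*, 46, 594–599.

Bloom, T., Bos, L., Calvi, J.-P. and Levenberg, N. (2012). Polynomial interpolation and approximation in $\mathbb C^d$. *Annales Polonici Mathematici*, 106, 53–81.

Cappé, O., Moulines, E. and Rydén, T. (2005). *Inference in Hidden Markov Models*. Springer.

Chambaz, A., Garivier, A. and Gassiat, E. (2009). A minimum description length approach to hidden Markov models with Poisson and Gaussian emissions. Application to order identification. *Journal of Statistical Planning and Inference*, 139, 962–977.

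Chen, Y., Fuh, C.-D. and Kao, C.-L. M. (2025). Determine the number of states in hidden Markov models via marginal likelihood. *Journal of Machine Learning Research*, 26 (58), 1–59.

Csiszár, I. and Shields, P. C. (2000). The consistency of the BIC Markov order estimator. *The Annals of Statistics*, 28, 1601–1619.

Finesso, L. (1990). *Consistent estimation of the order for Markov and hidden Markov chains*. PhD thesis, University of Maryland.

Flor, P. (1969). On groups of non-negative matrices. *Compositio Mathematica*, 21, 376–382.

Gassiat, E. and Boucheron, S. (2003). Optimal error exponents in hidden Markov models order estimation. *IEEE Transactions on Information Theory*, 49, 964–980.

Gassiat, E. and Keribin, C. (2000). The likelihood ratio test for the number of components in a mixture with Markov regime. *ESAIM: Probability and Statistics*, 4, 25–52.

Gassiat, E. and Rousseau, J. (2014). About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli*, 20, 2039–2075.

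Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 59, 1115–1128.

Hannan, E. J. and Quinn, B. G. (1979). The determination of the order of an autoregression. *Journal of the Royal Statistical Society: Series B*, 41, 190–195.

Kaijser, T. (1975). A limit theorem for partially observed Markov chains. *The Annals of Probability*, 3, 677–696.

Kieffer, J. C. (1993). Strongly consistent code-based identification and order estimation for constrained finite-state model classes. *IEEE Transactions on Information Theory*, 39, 893–902.

Liu, C.-C. and Narayan, P. (1994). Order estimation and sequential universal data compression of a hidden Markov source by the method of mixtures. *IEEE Transactions on Information Theory*, 40, 1167–1180.

Shao, S., Jacob, P. E., Ding, J. and Tarokh, V. (2019). Bayesian model comparison with the Hyvärinen score: computation and consistency (with supplement). *Journal of the American Statistical Association*, 114, 1826–1837.

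Sonin, I. M. (2008). The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections*, 4, 1–15.

Stout, W. F. (1970). A martingale analogue of Kolmogorov's law of the iterated logarithm. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 15, 279–290.

van Handel, R. (2011). On the minimal penalty for Markov order estimation. *Probability Theory and Related Fields*, 150, 709–738.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.

Yonekura, S., Beskos, A. and Singh, S. S. (2021). Asymptotic analysis of model selection criteria for general hidden Markov models. *Stochastic Processes and their Applications*, 132, 164–191.
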